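\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{dfn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\bar\mu}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Depth Limit of Denoising Autoencoders:\\ Convergence and Rigidity}
\author{Claude}
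\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sonoda and Murata showed that the continuous Gaussian denoising autoencoder (DAE) moves the data distribution along the backward heat equation, which is the Wasserstein gradient flow of the Shannon entropy. We study the \emph{existence} of the underlying depth limit (do networks of finite depth follow this flow?) and the \emph{role of the data} (on what must they be trained?). Earlier convergence results concern normal distributions. We treat every distribution whose flow lives beyond the chosen time horizon, in every dimension. After a correction of size $O(1/L)$ to the training distribution, the composition of $L$ exactly trained DAEs converges to the continuous DAE at the optimal rate $1/L$. The convergence holds for the transport maps and for any prescribed number of derivatives of the densities. When the second moment is finite, every layer decreases the entropy. We then prove that the correction can be omitted \emph{if and only if the data are normal}. For all other data, the uncorrected network has uniform error at least $L^{-3/4-o(1)}$, and the second derivatives of its densities grow at least like a power of $L$ on every initial time interval. The obstruction comes from the complex zeros of the data density.
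\end{abstract}

\section{Introduction}

A denoising autoencoder (DAE) is trained to recover a data point from a noisy copy \citep{Vincent}. With Gaussian noise of variance $h$, the optimal DAE displaces each point by $h$ times the score of the smoothed data distribution \citep{Alain,SM}. Sonoda and Murata \citep{SM} composed such maps, training each on the output of the previous one. They modeled the infinite composition by a flow, the \emph{continuous DAE}. Their main result \citep[Section~4.3]{SM} states that the pushforward by this flow solves the backward heat equation $\partial_t\mu_t=-\Delta\mu_t$, and hence descends the Shannon entropy.

Two questions remain. \emph{Do networks of finite depth follow this flow?} If so, \emph{on what must they be trained?} The argument in \citep[Section~4.2]{SM} is the convergence of Euler's scheme for a prescribed Lipschitz vector field. In a composition of DAEs, however, the field of each layer depends on the errors of all the earlier layers, and this feedback is unstable. Near a constant density, one layer multiplies the Fourier mode $\xi$ by
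\begin{align}
1+h|\xi|^2e^{-h|\xi|^2/2}. \label{eq:symbol}
\end{align}
Thus $L$ layers can amplify an error by $(1+2/e)^L$.

Our key finding is that exact compositions of DAEs nevertheless exist within distance $O(h)$ of every solution of the backward heat equation, but that they can start \emph{on} that solution only if it is normal. Informally, the truncation error of a layer has the density in its denominator. It is therefore singular at the complex zeros of the density, whereas the backward heat equation accepts only entire initial data. Among the densities in question, only the normal ones have no complex zeros.

\subsection{Contributions of This Study}

\begin{itemize}
\item We prove a finite-depth version of the main result of \citep{SM} for suitably corrected training data (Theorem~\ref{thm:conv}). The density estimate needs no assumption on tails, convexity or separation of clusters, and its constant is independent of the data.
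\item We prove that normal distributions are the only data that need no correction (Theorem~\ref{thm:rigid}). In particular, the depth limit fails in $C^2$ for the Gaussian mixtures considered in \citep{SM}.
\item We prove that the rate $O(h)$ is optimal for every data distribution, whatever correction is used (Proposition~\ref{prop:opt}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Backward Diffusion}
The composition of Gaussian DAEs is the population version of Gaussian blurring mean shift, and it is also a model of self-attention. Carreira-Perpi\~n\'an \citep{CP} derived its covariance recursion for normal data. The connection with forward and backward heat equations appears formally in \citep{WW,Sander,BPA}.

The closest convergence results that we know are those of Smart et al.\ \citep{Smart} and Ganguly and Sengupta \citep{GS}. The former work in continuous time. They include the small-bandwidth limit in the definition of a class of priors, and verify it for normal priors. Their perturbation estimate for general data \citep[Lemma~F.3]{Smart} assumes a bound on the backward heat propagator. The latter prove propagation of chaos for general data, and quantitative reconstruction for normal priors, in discrete and continuous time. Theorem~\ref{thm:conv} assumes neither normality nor stability. Theorem~\ref{thm:rigid} shows that, for the DAE recursion, the estimate for normal data cannot be extended without changing the initial distribution.

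\subsubsection{Forward Diffusion}
Reversing the velocity gives the diffusion-velocity method of Degond and Mustieles \citep{DM}. Agazzi, Bruno, Pasqualotto and Rigollet \citep{ABPR} proved its convergence to the heat equation, at the sharp rate, for the Bessel--Yukawa kernel and smooth positive data on a closed manifold. Their energy estimates use the singularity of that kernel. Our construction also proceeds in the diffusive direction, but it must handle the Gaussian kernel, discrete time, and densities with no positive lower bound.

\subsection{Background}
Several of our tools are borrowed. Combining a high-order approximate solution with linear stability is due to Strang \citep{Strang}. Detecting complex singularities with Gaussian wave packets is the idea of the FBI transform \citep{Sj}. Recovering H\"older stability of an ill-posed problem from an a priori bound goes back to John \citep{John}. The covering estimate \eqref{eq:cube} is also used in \citep[Lemma~3.1]{GS}, and \eqref{eq:nich} is an integral of Nicholson type \citep{Durand}.

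\subsection*{Organization of This Paper}
Section~\ref{sec:dae} defines the two kinds of deep DAE. Sections~\ref{sec:conv} and \ref{sec:rigid} treat convergence and rigidity, and Section~\ref{sec:ex} gives examples. The longer proofs are in the appendices. Notation introduced in an appendix is local to it.

\section{Deep DAEs} \label{sec:dae}

Let $\gamma_s$ be the density of $N(0,sI)$ on $\RR^m$, and let $K_sf:=\gamma_s*f=e^{s\Delta/2}f$. We identify measures with their densities and write
\[
\pair f\phi:=\int f\phi,\qquad \|f\|_{(r)}:=\|f\|_{W^{r,1}}+\|f\|_{W^{r,\infty}}.
\]
A norm is $+\infty$ when its argument is outside the corresponding space. The entropy and the Fisher information are $H[\mu]:=-\int\mu\log\mu$ and $\cI[\mu]:=\int|\nabla\mu|^2/\mu$. As in \citep{SM}, the width and the sample size are infinite.

\subsection{Composition of DAEs}

\begin{dfn}
The composition of DAEs with noise variance $h$, trained on $\pi_0$, is given by
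\begin{align}
p_k:=K_h\pi_k,\qquad v_k:=\nabla\log p_k,\qquad g_k:=\id+hv_k,\qquad \pi_{k+1}:=g_{k\sharp}\pi_k. \label{eq:rec}
\end{align}
We write $t_k:=kh$ and $G_k:=g_{k-1}\circ\cdots\circ g_0$.
\end{dfn}
Here $g_k$ is the exact minimizer of the denoising loss for the data $\pi_k$ \citep[Section~3]{SM}.

\subsection{Continuous DAE}

\begin{dfn}
A density $\mu_0$ is \emph{admissible up to time $T_*>0$} if $\mu_0=\gamma_{2T_*}*\mu_*$ for some probability measure $\mu_*$. For $t<T_*$, we then put
\[
\mu_t:=\gamma_{2(T_*-t)}*\mu_*,\qquad b_t:=\nabla\log\mu_t.
\]
The continuous DAE $\varphi_t$ is the flow of $\dot x=b_t(x)$.
\end{dfn}

Admissibility loses no generality. By the Fourier transform, every probability-valued solution of the backward heat equation on $[0,T_*]$ has this form. With $s=2(T_*-t)$, Jensen's inequality gives $|b_t|^2\le(2/s)\log(\gamma_s(0)/\mu_t)\le C(1+|x|^2)$. Hence the flow exists for $t<T_*$, and $\varphi_{t\sharp}\mu_0=\mu_t$.

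\begin{fact} \label{fact:jensen}
Let $T<T_*$, and let $Q$ be a polynomial in the $(t,x)$-derivatives of $\log\mu_t$ of positive order. Then $\|\mu_tQ\|_{(r)}\le C$ for $t\in[0,T]$, where $C$ does not depend on $\mu_*$.
\end{fact}
\begin{proof}
Every derivative of $\mu_tQ$ is $\mu_t$ times a polynomial in the quotients $\partial_x^\alpha\mu_t/\mu_t$. For $q\ge1$, Jensen's inequality gives $\mu_t|\partial^\alpha\mu_t/\mu_t|^q\le\mu_**(\gamma_s|\partial^\alpha\gamma_s/\gamma_s|^q)$. The right-hand side is bounded in $L^1\cap L^\infty$.
\end{proof}

\section{Convergence to the Continuous DAE} \label{sec:conv}

\begin{thm} \label{thm:conv}
Let $0<T<T_*$, and let $r\ge0$ be an integer. There exist $C$ and $L_0$, depending only on $(m,T,T_*,r)$, with the following property. Let $\mu_0$ be admissible up to time $T_*$, let $L\ge L_0$, and put $h=T/L$. Then there is a smooth positive probability density $\pi_0$ for which the layers $g_0,\dots,g_{L-1}$ in \eqref{eq:rec} are diffeomorphisms and the following hold.
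\begin{enumerate}
\item[(a)] The densities satisfy $\max_{0\le k\le L}\|\pi_k-\mu_{t_k}\|_{(r)}\le Ch$.
\item[(b)] For fixed $\mu_0$, we have $\max_{k\le L}|G_k-\varphi_{t_k}|=O(h)$ uniformly on compact sets as $L\to\infty$.
\item[(c)] If $\mu_0$ has a finite second moment, then for every $k<L$,
\[
\big|H[\pi_{k+1}]-H[\pi_k]+h\,\cI[\mu_{t_k}]\big|\le Ch^2\log^C(1/h).
\]
\end{enumerate}
\end{thm}

See Appendix~\ref{app:conv} for the proof. Only the initial distribution is corrected, and by (a) with $k=0$ the correction is $O(h)$. The layers and their training rule are unchanged. The resulting network also transports the original data correctly, because pushforward does not increase the $L^1$ distance:
\[
\|G_{k\sharp}\mu_0-\mu_{t_k}\|_{L^1}\le2Ch.
\]
Since $\cI[\mu_t]\ge\cI[\mu_0]>0$, part (c) shows that every layer strictly decreases the entropy when $L$ is large.

\section{Rigidity of the Uncorrected Composition} \label{sec:rigid}

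\subsection{Truncation Error}

For an admissible $\mu_0$, let $u_k:=\pi_k-\mu_{t_k}$ and
\begin{align}
N_t:=-\Delta^2\mu_t+\tfrac12\nabla\cdot(b_t\Delta\mu_t)+\tfrac12\nabla^2:(\mu_t\,b_t\otimes b_t). \label{eq:N}
\end{align}
By Fact~\ref{fact:jensen}, $N_t$ and $\partial_tN_t$ are bounded in $L^1$ on compact subintervals of $[0,T_*)$. The next lemma identifies $h^2N_t$ as the error made by one layer.

\begin{lem} \label{lem:cons}
Let $0<\tau<T_*$, $0<2\kappa<\theta\le1/2$ and $d:=\theta-2\kappa$. Suppose that, along a sequence $h\to0$,
\begin{align}
\|p_k-\pi_k\|_\infty\le Ch^{1-\kappa},\qquad \|p_k-\mu_{t_k}\|_{W^{1,\infty}}\le Ch^{\theta-\kappa}\qquad(t_k\le\tau). \label{eq:hyp}
\end{align}
Then, for every ball $\BB$, every $\phi\in C_c^\infty(\BB)$ and $t_{k+1}\le\tau$,
\begin{align}
\big|\pair{u_{k+1}-u_k}\phi+h\pair{u_k}{\Delta\phi}-h^2\pair{N_{t_k}}\phi\big|\le C_\BB\,h^{2+d}\|\phi\|_{W^{6,\infty}}. \label{eq:cons}
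\end{align}
\end{lem}

A bound on second derivatives is enough to obtain \eqref{eq:hyp}, even without admissibility.

\begin{lem} \label{lem:apriori}
Let $\pi_0=\mu_0$ be any probability density. Let $T>0$, $\theta=1/(3m+18)$ and $0<2\kappa<\theta$. Suppose that $\max_{t_k\le T}\|\nabla^2\pi_k\|_\infty\le h^{-\kappa}$ along a sequence $h\to0$. Then $\mu_0$ is admissible up to time $T$, and \eqref{eq:hyp} holds with $\tau=T/60$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:cons}.

\subsection{Obstruction from Complex Zeros}

For $\eps>0$, $\lambda\ge1$ and $a,\eta\in\RR^m$, put
\[
\Theta(z):=\eps(z-a)\cdot(z-a)-i\eta\cdot(z-a),\qquad \Gamma:=\frac{|\eta|^2}{4\eps},\qquad \varsigma:=\frac1{1+4\eps\lambda s}.
\]
The dot product is bilinear on $\CC^m$. Completing the square gives
\begin{align}
\phi_s:=e^{s\Delta}e^{-\lambda\Theta}=\varsigma^{m/2}\exp\big(-\lambda[\varsigma\Theta+(1-\varsigma)\Gamma]\big). \label{eq:packet}
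\end{align}
Fix $\eps$, $a$, $\eta\ne0$ and $s_0>0$. Differentiating \eqref{eq:packet}, we find for real $x$ that
\begin{align}
|\nabla^j\phi_s(x)|\le C_j\lambda^j
\begin{cases}
e^{-\lambda\min\{\eps|x-a|^2,\,\Gamma\}}, & s\ge0,\\
e^{-\lambda\Gamma}, & s\ge s_0.
\end{cases} \label{eq:decay}
\end{align}

\begin{prop} \label{prop:zero}
Let $\mu_0$ be admissible and not normal, and let $0<\tau<T_*$. There is $R>0$ such that, for every sufficiently small $\eps>0$, we can choose $a$ and $\eta$ with $|\eta|\ge1$ and
\[
\Big|\int_0^\tau\pair{N_s}{\phi_s}\dd s\Big|\ge e^{-R\lambda}\qquad\text{for all large }\lambda.
\]
\end{prop}

See Appendix~\ref{app:zero} for the proof. It is essential that $R$ does not depend on $\eps$, while $\Gamma\ge1/(4\eps)$.

\subsection{Characterization of Normal Distributions}

\begin{thm} \label{thm:rigid}
Train the composition \eqref{eq:rec} on $\pi_0=\mu_0$.
\begin{enumerate}
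\item[(a)] Let $\mu_0$ be admissible up to time $T_*$, and let $0<T<T_*$. If $\mu_0$ is normal, then $\max_{t_k\le T}\|\pi_k-\mu_{t_k}\|_{(r)}=O(h)$ for every $r$. Otherwise, for every $0<\kappa<1/4$ and all sufficiently small $h$,
\[
\max_{t_k\le T}\|\pi_k-\mu_{t_k}\|_\infty>h^{1-\kappa}.
\]
\item[(b)] Let $\mu_0$ be any probability density that is not normal. Then, for every $T>0$, every $0<\kappa<1/(6m+36)$ and all sufficiently small $h$,
\[
\max_{t_k\le T}\|\nabla^2\pi_k\|_\infty>h^{-\kappa}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The normal case is a known computation, which we recall in Section~\ref{sec:normal}. Suppose that $\mu_0$ is not normal and that one of the lower bounds fails along a sequence $h\to0$. In case (a), \eqref{eq:hyp} holds with $\theta=1/2$ and $\tau=T$, because $\|\nabla K_hu\|_\infty\le Ch^{-1/2}\|u\|_\infty$. In case (b), it holds by Lemma~\ref{lem:apriori}. In both cases we have \eqref{eq:cons}, $\|u_k\|_\infty\le Ch^d$ and $\|u_k\|_{L^1}\le2$.

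Apply Proposition~\ref{prop:zero} with $\eps\le d/(32R)$, and take $\lambda=\frac d{2R}\log(1/h)$. Then $e^{-\lambda\Gamma}\le h^4$. By \eqref{eq:decay}, a fixed cutoff splits $\phi_s$ into two parts. The first is supported in a fixed ball and has $W^{6,\infty}$ norm $O(\lambda^6)$. The second has $W^{6,\infty}$ norm $O(\lambda^6h^4)$. We use \eqref{eq:cons} and the $L^\infty$ bound on the first part, and the $L^1$ bounds on the second. Since $\partial_s\phi_s=\Delta\phi_s$, this gives
\begin{align*}
\pair{u_{k+1}-u_k}{\phi_{t_{k+1}}}+h\pair{u_k}{\Delta\phi_{t_{k+1}}}&=h^2\pair{N_{t_k}}{\phi_{t_{k+1}}}+O(h^{2+d}\lambda^6),\\
\pair{u_k}{\phi_{t_{k+1}}-h\Delta\phi_{t_{k+1}}-\phi_{t_k}}&=O(h^{2+d}\lambda^6).
\end{align*}
Add the two lines and sum over $k<n:=\lfloor\tau/h\rfloor$. The left-hand sides telescope, and $u_0=0$. The Riemann sum on the right has error $O(h\lambda^2)$. Hence
\[
\pair{u_n}{\phi_{t_n}}=h\int_0^\tau\pair{N_s}{\phi_s}\dd s+O(h^{1+d}\lambda^6).
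\]
The left-hand side is $O(h^4)$ by \eqref{eq:decay}. So the integral is $O(h^d\lambda^6)$, which contradicts the lower bound $e^{-R\lambda}=h^{d/2}$.
\end{proof}

\subsection{Optimality of the Rate}

\begin{prop} \label{prop:opt}
Let $\mu_0$ be admissible up to time $T_*>T>0$. No choice of $h$-dependent initial distributions $\pi_0$ gives $\max_{t_k\le T}\|\pi_k-\mu_{t_k}\|_\infty=o(h)$ along a sequence $h\to0$.
\end{prop}
\begin{proof}
Otherwise \eqref{eq:hyp} holds with $\theta=1/2$ and $\kappa=1/8$. Sum \eqref{eq:cons} over $t_{k+1}\le t$ for a fixed $\phi$, and divide by $h$. In the limit, $\int_0^t\pair{N_s}\phi\dd s=0$ for all $t\le T$, so $N$ vanishes on $[0,T]$. By Proposition~\ref{prop:zero}, $\mu_0$ is normal, say $N(0,\Sigma)$ after a translation. But then \eqref{eq:N} gives $\pair{N_0}{|x|^2}=3\operatorname{tr}\Sigma^{-1}\ne0$.
\end{proof}

\section{Analytic Examples} \label{sec:ex}

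\subsection{Normal Distribution} \label{sec:normal}
Let $\pi_0=\mu_0$ be normal with covariance $\Sigma_0\succeq2T_*I$. Every $\pi_k$ is normal with the same mean, and $\Sigma_{k+1}=\Sigma_k(I+h\Sigma_k^{-1})^{-2}$ \citep{CP,SM}. An eigenvalue $\sigma$ is therefore mapped into $[\sigma-2h,\ \sigma-2h+3h^2/\sigma]$. It follows that $\Sigma_k=\Sigma_0-2t_kI+O(h)$ for $t_k\le T<T_*$. This proves the first assertion of Theorem~\ref{thm:rigid}(a).

\subsection{Mixture of Normal Distributions}
The first mixture in \citep[Section~5.2]{SM} is
\[
\mu_0=\tfrac12N(-\ee_1,I)+\tfrac12N(\ee_1,I)\ \propto\ e^{-|x|^2/2}\cosh x_1.
\]
It is admissible up to time $1/2$ and vanishes at $x_1=i\pi/2$. For every $T<1/2$, Theorem~\ref{thm:conv} realizes its continuous DAE as a limit of exact compositions. By Theorem~\ref{thm:rigid}, the compositions trained on $\mu_0$ itself do not converge in $C^2$ uniformly on any interval $[0,T]$. The same is true at every positive distance between the two centers, however well separated they are.

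\section{Discussion}

We showed that every continuous Gaussian DAE, before its singular time, is a first-order limit of exactly trained networks. The interpretation of depth as entropy descent is thus valid layer by layer for these networks. We also showed that the usual test case is exceptional: normal data are the only data for which this limit holds without a correction.

Two limitations remain. First, the correction in Theorem~\ref{thm:conv} is constructed from the last layer to the first, using $\mu_T$. It is an existence result and does not give a deconvolution algorithm. Second, Theorem~\ref{thm:rigid} excludes $C^2$ bounds and first-order uniform convergence, but it does not exclude slower convergence in a weaker topology. Whether the uncorrected composition converges weakly to $\mu_t$ for non-normal data is left open.

\appendix

\section{Proof of Theorem~\ref{thm:conv}} \label{app:conv}

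We solve \eqref{eq:rec} from $k=L$ down to $k=0$, the direction in which \eqref{eq:symbol} is damping. We may assume $r\ge4$. Put $\ell:=\sqrt{\log(1/h)}$. Except in the proof of (b), all constants and smallness thresholds for $h$ are independent of $\mu_*$. We call an $h$-dependent function on $[0,T]\times\RR^m$ \emph{tame} if it and each of its derivatives have a bound of the form $C\ell^C$.

\subsection*{Step 1. Tails}
Let $\beta$ be the probability density proportional to $e^{-|x|}$, and put
\[
\bmu_t:=(1-h^2)\mu_t+h^2\beta*\mu_t,\qquad f_0:=\log\bmu.
\]
This is again an admissible solution, and $\|\bmu_t-\mu_t\|_{(r)}\le Ch^2$. We claim that
\begin{align}
|\partial_x^\alpha\bmu_t|\le C_\alpha\ell^{|\alpha|}\bmu_t\qquad(0\le t\le T). \label{eq:tail}
\end{align}
Since convolution with $\mu_*$ preserves this inequality, it suffices to check it for $(1-h^2)\gamma_s+h^2\beta*\gamma_s$, where $s=2(T_*-t)$. From $e^{-|y|}\le\beta(x-y)/\beta(x)\le e^{|y|}$ we get $|\partial^\alpha(\beta*\gamma_s)|\le C\beta\le C'\beta*\gamma_s$. For a large constant $C_0$, we have $|\partial^\alpha\gamma_s|\le C\ell^{|\alpha|}\gamma_s$ on $\{|x|\le C_0\ell\}$ and $|\partial^\alpha\gamma_s|\le Ch^2\beta$ elsewhere. This proves \eqref{eq:tail}. Consequently, $|\nabla^jf_0|\le C_j\ell^j$ for $j\ge1$, and $\nabla f_0$ and $\partial_tf_0$ are tame.

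\subsection*{Step 2. Approximate solution}
Fix an integer $M\ge1$. For tame functions $a_1,\dots,a_M$ and $0\le s\le h$, put $f^s:=f_0+\sum_{j=1}^Ms^ja_j$ and $F^s:=\log K_se^{f^s}$. The defect in the change-of-variables formula for one layer is
\[
\cR(s;t,x):=f^s\big(t+s,\,x+s\nabla F^s(t,x)\big)+\log\det\big(I+s\nabla^2F^s(t,x)\big)-f^s(t,x).
\]
We expand it at $s=0$, using $\partial_sK_s=\frac12K_s\Delta$. The constant term is zero. The coefficient of $s$ is $\partial_tf_0+|\nabla f_0|^2+\Delta f_0=0$. For $1\le j\le M$, the coefficient of $s^{j+1}$ is
\[
\partial_ta_j+2\nabla f_0\cdot\nabla a_j+\Delta a_j+Q_j=\bmu^{-1}(\partial_t+\Delta)(\bmu a_j)+Q_j.
\]
Here $Q_j$ is a polynomial in the derivatives of $f_0$ of positive order, and in $a_1,\dots,a_{j-1}$ and their derivatives. We cancel these coefficients by defining, successively,
\begin{align}
\bmu_ta_j(t):=\int_t^Te^{(t'-t)\Delta}\big(\bmu_{t'}Q_j(t')\big)\dd t'. \label{eq:aj}
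\end{align}
The heat semigroup is positive, and $e^{(t'-t)\Delta}\bmu_{t'}=\bmu_t$. Hence, if $Q_j$ is tame, then $|\partial_x^\alpha(\bmu a_j)|\le C\ell^C\bmu$. Together with \eqref{eq:tail} and the equation for $a_j$, this shows inductively that each $a_j$ is tame.

Every $(s,t,x)$-derivative of $F^s$ of positive order is a polynomial in quotients $K_s(e^{f^s}q)/K_se^{f^s}$ with $q$ tame. It is therefore $O(\ell^C)$. So $\partial_s^{M+2}\cR=O(\ell^C)$. Put $\rho_k:=e^{f^h(t_k,\cdot)}$ and $\cR_k:=\cR(h;t_k,\cdot)$. For small $h$, Taylor's theorem and Step~1 give
\begin{align}
\|\cR_k\|_\infty\le h^{M+1},\qquad |\nabla^j\log\rho_k|\le C_j\ell^j\ \ (j\ge1),\qquad \rho_L=\bmu_T. \label{eq:approx}
\end{align}
The threshold for $h$ depends on $M$ and $j$, but $C_j$ does not depend on $M$.

\subsection*{Step 3. Inverting one layer}
Rescale space by $\sqrt h$, so that the noise variance becomes $1$. Write $K:=K_1$, $g[\rho]:=\id+\nabla\log K\rho$ and $\delta:=\sqrt h\,\ell$. Define
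\[
\|u\|_*:=\sup_{x_0}\|w_{x_0}u\|_{L^2},\qquad w_{x_0}(x):=\exp\big(-\sqrt{1+\delta^2|x-x_0|^2}\,\big).
\]

\begin{lem} \label{lem:step}
Let $A\ge1$, and let $\delta$ be small in terms of $A$ and $m$. Let $\rho,\rho^+$ be smooth positive functions with $|\nabla^j\log\rho|,|\nabla^j\log\rho^+|\le A\delta^j$ for $j=1,2$. Put
\[
\cR:=\log\big((\rho^+\circ g[\rho])\det\nabla g[\rho]\,/\rho\big).
\]
If $u^+$ is smooth and $\|u^+\|_\infty+\|\cR\|_\infty\le\delta^3$, then there is a smooth $u$ such that $g_u:=g[\rho e^u]$ pushes $\rho e^u$ to $\rho^+e^{u^+}$. Moreover, $|\nabla g_u-I|\le C\delta^2$ and
\begin{align*}
\|u\|_*&\le(1+C\delta^2)\|u^+\|_*+C\delta^{-m/2}\|\cR\|_\infty,\\
\|u\|_\infty&\le\|u^+\|_\infty+\|\cR\|_\infty+C\|u\|_*,
\end{align*}
where $C=C(A,m)$.
\end{lem}

\begin{proof}
\emph{Linearization.} For bounded $u$, put $\cM u:=\gamma_2*|u|$ and $\cD u:=\sum_{1\le|\alpha|\le3}|\partial^\alpha Ku|$. Then $\cD u\le C\cM u$. Insert
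\[
\rho(y)/\rho(x)=1+\nabla\log\rho(x)\cdot(y-x)+O\big(\delta^2|y-x|^2e^{A\delta|y-x|}\big)
\]
into the convolution with $\partial^\alpha\gamma_1$. This gives the pointwise estimates
\begin{align}
\frac{\partial^\alpha K(\rho u)}\rho-\partial^\alpha Ku=
\begin{cases}
O(\delta\cM u), & |\alpha|\le3,\\
O(\delta\cD u+\delta^2\cM u), & |\alpha|=2.
\end{cases} \label{eq:conj}
\end{align}
The second line holds because, for $|\alpha|=2$, the function $x_i\partial^\alpha\gamma_1$ is a linear combination of first and third derivatives of $\gamma_1$.

Taking $u=1$ gives $K\rho/\rho=1+O(\delta)$ and $\nabla^jK\rho/\rho=O(\delta^j)$ for $j=1,2$. By the quotient rule, $Pu:=K(\rho u)/K\rho$ satisfies
\[
\nabla Pu=O(\cD u+\delta\cM u),\qquad \nabla^2Pu=\nabla^2Ku+O(\delta\cD u+\delta^2\cM u).
\]
Now let $\|u\|_\infty\le\delta^2$. Then $g_u=g[\rho]+\nabla\log Pe^u$, and $\nabla^j\log Pe^u=\nabla^jPu+O(\delta^2\cM u)$ for $j=1,2$. Hence $|g_u-\id|\le C\delta$ and $|\nabla g_u-I|\le C\delta^2$, so $g_u$ is a diffeomorphism. Expanding the logarithm and the determinant, we obtain
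\begin{align}
\Phi(u):=\log\frac{(\rho^+\circ g_u)\det\nabla g_u}\rho=\cR+\Delta Ku+E(u),\qquad |E(u)|\le C(\delta\cD u+\delta^2\cM u). \label{eq:Phi}
\end{align}
The required pushforward relation is $u=u^+\circ g_u+\Phi(u)$, that is,
\begin{align}
(1-\Delta K)u=u^+\circ g_u+\cR+E(u). \label{eq:fix}
\end{align}

\emph{Existence.} The multiplier $(1+|\xi|^2e^{-|\xi|^2/2})^{-1}$ is $1$ plus a Schwartz function. Thus $(1-\Delta K)^{-1}$ is convolution with a finite signed measure. Applying it to the right-hand side of \eqref{eq:fix} defines a map on $\{u\in C(\RR^m):\|u\|_\infty\le\delta^2\}$ whose values have norm at most $C\delta^3\le\delta^2$. Give this set the topology of locally uniform convergence. The right-hand side depends on $u$ only through $Ku$ and $K(\rho e^u)$. These depend continuously on $u$ in $C^\infty_{\rm loc}$ and stay bounded there, and the latter is locally bounded below. So the map is continuous with relatively compact range, and the Schauder--Tychonoff theorem gives a fixed point. It is smooth because $u=u^+\circ g_u+\Phi(u)$.

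\emph{Estimates.} Let $w=w_{x_0}$ and $\tilde u=wu$. Apply \eqref{eq:conj} to $(1/w,\tilde u)$ in place of $(\rho,u)$, and note that $w\cM u\le C\gamma_3*|\tilde u|$. Then \eqref{eq:fix} becomes
\[
(1-\Delta K)\tilde u=w\,(u^+\circ g_u)+w\cR+O\big(\delta\cD\tilde u+\delta^2\gamma_3*|\tilde u|\big).
\]
Pair this with $\tilde u$. The left-hand side gives $\|\tilde u\|_2^2+\|\nabla K_{1/2}\tilde u\|_2^2$. By Plancherel's theorem, $\|\cD\tilde u\|_2\le C\|\nabla K_{1/2}\tilde u\|_2$. Young's inequality therefore yields
\[
(1-C\delta^2)\|\tilde u\|_2\le\|w\,(u^+\circ g_u)\|_2+C\delta^{-m/2}\|\cR\|_\infty.
\]
Both $w/(w\circ g_u)$ and $\det\nabla g_u$ are $1+O(\delta^2)$, so a change of variables proves the first estimate. The second follows from \eqref{eq:Phi} and $\|\cM u\|_\infty\le C\|u\|_*$.
\end{proof}

\subsection*{Step 4. Exact solution}
Start from $u_L=0$ and apply Lemma~\ref{lem:step} to $(\rho_k,\rho_{k+1},u_{k+1})$ for $k=L-1,\dots,0$. Since $\delta^2L=T\log(1/h)$, we have $(1+C\delta^2)^L\le h^{-CT}$. As long as the construction continues, \eqref{eq:approx} gives
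\[
\|u_k\|_*\le h^{M-C_1},\qquad \|u_k\|_\infty\le h^{M-C_1-2},
\]
with $C_1$ independent of $M$. For $M\ge C_1+4$, the smallness hypothesis of the lemma therefore persists down to $k=0$. The functions $\pi_k:=\rho_ke^{u_k}$, read in the original variables, solve \eqref{eq:rec}. They have mass one because $\pi_L=\bmu_T$ does.

We next bound the derivatives of $u_k$, again in the rescaled variables. Since $\pi_k(y)/\pi_k(x)\le Ce^{|y-x|}$, every derivative of $\log K\pi_k$ of positive order is bounded by a constant. The same then holds for $g_k$ and $\Phi(u_k)$. Differentiating $u_k=u_{k+1}\circ g_k+\Phi(u_k)$ gives
\[
\|\nabla^ju_k\|_\infty\le(1+C\delta^2)^j\|\nabla^ju_{k+1}\|_\infty+C_j\Big(1+\sum_{1\le i<j}\|\nabla^iu_{k+1}\|_\infty\Big).
\]
By induction on $j$, we get $\|u_k\|_{W^{2r,\infty}}\le h^{-C_2}$ in the original variables, with $C_2$ independent of $M$. We now use the interpolation inequality $\|u\|_{W^{r,\infty}}^2\le C\|u\|_\infty\|u\|_{W^{2r,\infty}}$ and fix $M$ so large that $\|u_k\|_{W^{r,\infty}}\le h^2$.

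\subsection*{Step 5. Conclusion}
We have shown that $\log(\pi_k/\bmu_{t_k})=ha_1(t_k)+O(h^2\ell^C)$ in $W^{r,\infty}$. With \eqref{eq:tail}, this gives
\[
|\partial^\alpha(\pi_k-\bmu_{t_k}-h\bmu_{t_k}a_1)|\le Ch^2\ell^C\bmu_{t_k}\qquad(|\alpha|\le r).
\]
By \eqref{eq:aj} and Fact~\ref{fact:jensen} applied to $\bmu$, we have $\|\bmu_ta_1\|_{(r)}\le C$. This proves (a).

On a compact set $\mu_t$ is bounded below, so (a) gives $v_k=b_{t_k}+O(h)$ there. The trajectories of $\varphi_t$ from a compact set stay in a compact set for $t\le T$, and $b$ is smooth. The discrete Gronwall inequality on a neighborhood of these trajectories proves (b).

Under the hypothesis of (c), the entropies are finite because $\pi_k\le2\bmu_{t_k}$. Differentiating $\nabla^2\log K_s\pi_k$ in $s$, and using $r\ge4$, we get $\nabla v_k=\nabla^2\log\bmu_{t_k}+O(h\ell^C)$. Hence
\[
H[\pi_{k+1}]-H[\pi_k]=\int\pi_k\log\det(I+h\nabla v_k)=-h\,\cI[\bmu_{t_k}]+O(h^2\ell^C).
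\]
By convexity, $\cI[\bmu_t]\le\cI[\mu_t]$. Conversely, with $\xi:=b_t\mathbf 1_{\{|b_t|\le h^{-1/2}\}}$,
\[
\cI[\bmu_t]\ge\int\big(2\xi\cdot\nabla\bmu_t-|\xi|^2\bmu_t\big)\ge\int\mu_t|\xi|^2-Ch\ge\cI[\mu_t]-h\int\mu_t|b_t|^4-Ch.
\]
The last integral is bounded by Fact~\ref{fact:jensen}. This proves (c). \qed

\section{Proofs of Lemmas~\ref{lem:cons} and \ref{lem:apriori}} \label{app:cons}

We omit the index $k$ where possible. On a cube $Q$ of side $\sqrt h$, we have $p\ge c\,\pi(Q)/|Q|$. Therefore
\begin{align}
\int_Q\pi/p\le C|Q|, \label{eq:cube}
\end{align}
and the same follows for unit cubes. The displacement $hv(x)$ is the mean of $y-x$ under the density $\gamma_h(x-y)\pi(y)/p(x)$. By Jensen's inequality and \eqref{eq:cube},
\begin{align}
\int|hv|^8\pi\le\int\pi(y)\int|x-y|^8\gamma_h(x-y)\frac{\pi(x)}{p(x)}\dd x\dd y\le Ch^4. \label{eq:jump}
\end{align}
Also, since $pv=\nabla p$,
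\begin{align}
\pair\pi{v\cdot\nabla\phi}=-\pair\pi{\Delta\phi}-\pair{p-\pi}{\Delta\phi+v\cdot\nabla\phi}. \label{eq:flux}
\end{align}

\subsection{Proof of Lemma~\ref{lem:cons}}
Normalize $\|\phi\|_{W^{6,\infty}}=1$. On the unit neighborhood of $\BB$, \eqref{eq:hyp} gives $v=b+O(h^{\theta-\kappa})$ and $\pi=\mu+O(h^{\theta-\kappa})$. By \eqref{eq:jump}, the mass that enters $\BB$ from outside this neighborhood is $O(h^4)$. Taylor's theorem for $\phi(x+hv)$ gives
\[
\pair{\pi_{k+1}-\pi_k}\phi=h\pair\pi{v\cdot\nabla\phi}+\tfrac{h^2}2\pair\mu{b\cdot\nabla^2\phi\,b}+O(h^{2+d}).
\]
In the last term of \eqref{eq:flux}, replacing $v$ by $b$ costs $O(h^{1-\kappa}h^{\theta-\kappa})=O(h^{1+d})$. For $\psi:=\Delta\phi+b\cdot\nabla\phi$, we have
\[
\pair{p-\pi}\psi=\pair\pi{K_h\psi-\psi}=\tfrac h2\pair{\Delta\mu}\psi+O(h^{1+d}).
\]
Combining these,
\[
\pair{\pi_{k+1}-\pi_k}\phi+h\pair{\pi_k}{\Delta\phi}=h^2\pair{N+\tfrac12\Delta^2\mu}\phi+O(h^{2+d}).
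\]
Subtracting $\mu_{t+h}-\mu_t+h\Delta\mu_t=\frac{h^2}2\Delta^2\mu_t+O(h^3)$ gives \eqref{eq:cons}. \qed

\subsection{Proof of Lemma~\ref{lem:apriori}}
Put $A:=h^{-\kappa}$. The hypothesis gives $\|p-\pi\|_\infty\le CAh$, which is the first half of \eqref{eq:hyp}. Since $p\ge0$ and $|\nabla^2p|\le A$, we have $|\nabla p|^2\le2Ap$, that is, $|v|^2\le2A/p$. On a unit cube $Q$, \eqref{eq:cube} and the Cauchy--Schwarz inequality then give
\[
\int_Q(\pi+p)|v|^2\le CA,\qquad \int_Q|p-\pi|\,|v|\le CA\sqrt h.
\]
For a Schwartz function $\phi$, write $\|\phi\|:=\|\phi\|_{W^{m+4,1}}$. By the Sobolev embedding, $\sum_Q\|\phi\|_{W^{4,\infty}(Q)}\le C\|\phi\|$, where the sum is over the unit lattice cubes. Expand $\phi(x+hv)$ to first order, bounding the remainder by \eqref{eq:jump} where $|hv|>1$. With \eqref{eq:flux}, we obtain
\[
|\pair{\pi_{k+1}-\pi_k}\phi+h\pair{\pi_k}{\Delta\phi}|\le CAh^{3/2}\|\phi\|.
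\]
The heat semigroup contracts $\|\cdot\|$, and $\|(1-h\Delta)e^{h\Delta}\phi-\phi\|_\infty\le Ch^2\|\phi\|$. Telescoping gives
\begin{align}
|\pair{\pi_j}{e^{(t_j-t_k)\Delta}\phi}-\pair{\pi_k}\phi|\le CAh^{1/2}\|\phi\|\qquad(k\le j\le n:=\lfloor T/h\rfloor). \label{eq:tele}
\end{align}
Take $(k,j)=(0,n)$ and a vague limit point $\mu_*$ of $\pi_n$. Then $\mu_0=e^{T\Delta}\mu_*$, so $\mu_*$ has mass one and $\mu_0$ is admissible up to time $T$. Moreover, \eqref{eq:tele} holds with $u$ in place of $\pi$, where we set $\mu_T:=\mu_*$.

Let $t_k\le\tau=T/60$ and $\Lambda^2:=(2/T)\log(1/h)$. Split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ with a Fourier multiplier $\chi(\xi/\Lambda)$, where $\chi$ is smooth, equals $1$ on $|\xi|\le1$ and vanishes on $|\xi|\ge2$. Both parts have norm at most $C\|\phi\|$. By scaling, the kernel of $\chi(\xi/\Lambda)e^{t|\xi|^2}$ has $L^1$ norm at most $Ce^{5t\Lambda^2}$. Since $t_n-t_k\ge T/2$, we get
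\[
\|e^{-t_k\Delta}\phi^{\rm lo}\|\le Ch^{-1/6}\|\phi\|,\qquad \|e^{(t_n-t_k)\Delta}\phi^{\rm hi}\|_\infty\le Ce^{-T\Lambda^2/4}\|\phi\|=Ch^{1/2}\|\phi\|.
\]
Apply \eqref{eq:tele} between $0$ and $k$ to $e^{-t_k\Delta}\phi^{\rm lo}$, using $u_0=0$. Apply it between $k$ and $n$ to $\phi^{\rm hi}$, using that $u_n$ has total variation at most $2$. The result is $|\pair{u_k}\phi|\le CAh^{1/3}\|\phi\|$.

The function $q:=p_k-\mu_{t_k}$ satisfies the same bound, and also $\|\nabla^2q\|_\infty\le CA$. Comparing $q$ with its convolution with an even mollifier of width $\varrho\le1$, we find
\[
\|q\|_{W^{1,\infty}}\le CA\big(\varrho+h^{1/3}\varrho^{-m-5}\big).
\]
The choice $\varrho=h^\theta$ proves the second half of \eqref{eq:hyp}. \qed

\section{Proof of Proposition~\ref{prop:zero}} \label{app:zero}

Write $z=(z_1,z')$ and $J(\lambda):=\int_0^\tau\pair{N_s}{\phi_s}\dd s$. If $m=1$, the primed variables are absent.

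\subsection*{Step 1. A complex zero}
The function $\mu_s(z)$ is holomorphic for $|s|<T_*$ and $z\in\CC^m$, and $|\mu_0(z)|\le Ce^{C|z|^2}$. If $\mu_0$ had no zero, the Borel--Carath\'eodory inequality would make $\log\mu_0$ a quadratic polynomial, and $\mu_0$ would be normal. So there is a zero, and it is not real. After a rigid motion of $\RR^m$, it is $iy_0\ee_1$ with $y_0>0$. Put $R:=y_0+2$, and let $\eps<1/(4R)$.

We work in the slab $\Omega:=\{x+iy\ee_1:x\in\RR^m,\ 0\le y\le1/(2\eps)\}$, with $|a|<1$ and $\eta=(1,\eta')$. On $\Omega$,
\[
S(z):=\re\Theta(z)=\eps|x-a|^2+y-\eps y^2,
\]
which does not depend on $\eta'$. Let $Z$ be the zero set of $\mu_0$ in $\Omega$. The minimum $S_*$ of $S$ on $Z$ is attained, and $S_*\le R-1<1/(4\eps)\le\Gamma$. In particular, every minimizer has $0<y<1/(2\eps)$.

\subsection*{Step 2. Choice of $a$ and $\eta$}
We claim that the following hold for almost every $a$ in the unit ball.
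\begin{enumerate}
\item[(i)] The minimizer $z_*=x_*+iy_*\ee_1$ is unique, and $S(z)-S_*\ge c|x-x_*|^2$ for $z\in Z$ near $z_*$.
\item[(ii)] Near $z_*$ in $\CC^m$, we have $\mu_0(z)=E(z)(z_1-\psi(z'))^n$, where $n\ge1$, $E$ and $\psi$ are holomorphic, and $E\ne0$.
\end{enumerate}

The function $V(a):=\sup_{z\in Z}(\eps|a|^2-S(z))/(2\eps)$ is finite. It is a supremum of affine functions with slopes $x=\re z$, so it is convex. We use Alexandrov's theorem \citep[Theorem~14.25]{Villani}: at almost every $a$, $V$ has a second-order Taylor expansion with a symmetric Hessian $D$, and $\nabla V(a+e)=\nabla V(a)+De+o(|e|)$ wherever the left-hand side exists. At such an $a$, every minimizer has $x_*=\nabla V(a)$. This determines $y_*$, because $y-\eps y^2$ is strictly increasing on $[0,1/(2\eps)]$. The definition of $V(a+e)$ gives, for $z\in Z$,
\begin{align}
\frac{S(z)-S_*}{2\eps}\ge e\cdot(x-x_*)-\tfrac12e\cdot De-o(|e|^2). \label{eq:alex}
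\end{align}
Taking $e$ to be a small fixed multiple of $x-x_*$ proves (i).

Next, we show that $D(0,e')\ne0$ for every unit vector $e'\in\RR^{m-1}$. For small real $t$, consider the zeros of $\mu_0(\cdot,x_*'+te')$ near $z_{*1}$. They give points of $Z$. The sum of $S-S_*$ over these points, with multiplicity, is real-analytic in $t$ by the argument principle. It is nonnegative and vanishes at $t=0$, so it is $O(t^2)$. If $D(0,e')=0$, then \eqref{eq:alex} with $e=qt(0,e')$ bounds each term below by $2\eps qt^2-o(t^2)$ for every $q>0$. This is a contradiction.

By Weierstrass preparation in $z_1$, the set $Z$ is covered by countably many polydiscs, centered on $Z$, in each of which $\mu_0$ is a unit times a monic polynomial in $z_1$. Outside the zero set of a nonzero holomorphic function of $z'$, the distinct roots of this polynomial are locally holomorphic and have constant multiplicities. The real zeros of such a function lie in countably many smooth hypersurfaces. Thus (ii) can fail only if $x_*'$ lies on one of countably many hypersurfaces $\{f=0,\ \nabla f\ne0\}$ in $\RR^{m-1}$, which do not depend on $a$. Suppose that $x_*'=\nabla'V(a)$ lies on one of them for a set of $a$ of positive measure. Differentiating $f(\nabla'V(a))=0$ at a density point of this set at which Alexandrov's theorem applies, we get $D(0,\nabla f)=0$. We have just excluded this, so (ii) holds almost everywhere.

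Fix such an $a$, and put $\vartheta(z'):=\Theta(\psi(z'),z')$. By (i), $\re\nabla\vartheta(x_*')=0$, and $B:=\nabla^2\vartheta(x_*')$ has positive definite real part. Since $\eta'$ enters $\nabla\vartheta$ as $-i\eta'$, we can choose it so that $\nabla\vartheta(x_*')=0$. Put $\nn:=(1,-\nabla\psi)$ and $\beta:=\nn\cdot\nn$, and let a star denote the value at $z_*$. Then $\nabla\Theta_*=-i\zeta\nn_*$ for some $\zeta\in\CC$. The identity $\nabla\Theta\cdot\nabla\Theta=4\eps(\Theta-\Gamma)$ gives
\begin{align}
\chi:=\zeta^2\beta_*=4\eps(\Gamma-\Theta_*),\qquad \re\chi>0. \label{eq:chi}
\end{align}
In particular, $\zeta\ne0$ and $\beta_*\ne0$.

\subsection*{Step 3. Contour deformation}
Let $w:=z_1-\psi(z')$, and let $P(w,s):=e^{-s\partial_w^2}w^n$, which is a polynomial. A prime on $P$ denotes $\partial_w$. We expand $\mu_s=\sum_j(-s)^j\Delta^j\mu_0/j!$ in $w$ and $s$, giving them weights $1$ and $2$. With $\varpi:=|w|+\sqrt s$ and $P$ evaluated at $(w,\beta s)$, we get
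\begin{align}
\mu_s=EP+O(\varpi^{n+1}),\quad \nabla\mu_s=EP'\nn+O(\varpi^n),\quad \Delta\mu_s=E\beta P''+O(\varpi^{n-1}). \label{eq:local}
\end{align}
Hence there are an open neighborhood $U$ of $z_*$ and a constant $C_1$ such that $|\mu_s|\ge c|w|^n$ in $U$ whenever $|w|\ge C_1\sqrt s$. We take $C_1$ so large that the zeros of $P(\cdot,\beta s)$ also lie in $|w|\le C_1\sqrt s$.

Integrating \eqref{eq:N} by parts,
\[
\pair{N_s}{\phi_s}=\int_{\RR^m}\big(\Psi_s-\mu_s\Delta^2\phi_s\big),\qquad
\Psi_s:=\frac{\nabla\mu_s\cdot\nabla^2\phi_s\nabla\mu_s-\Delta\mu_s\,\nabla\mu_s\cdot\nabla\phi_s}{2\mu_s}.
\]
The sets $\Omega(S'):=\{z\in\Omega:S(z)\le S'\}$ are compact. By uniqueness of $z_*$, we can make the following choices in order:
\begin{itemize}
\item $S_1\in(S_*,1/(4\eps))$ such that $Z\cap\Omega(S_1)\subset U$;
\item $\varrho>0$ such that $\{(z_1,x'):|w|\le\varrho,\ |x'-x_*'|\le\varrho\}$ lies in $U$ and in the interior of $\Omega(S_1)$ in $\CC\times\RR^{m-1}$;
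\item $S_2\in(S_*,S_1)$ such that $Z\cap\Omega(S_2)\subset\{|x'-x_*'|<\varrho\}$.
\end{itemize}
For each real $x'$, move the $x_1$-contour across the corresponding slice of $\Omega(S_1)$ if $|x'-x_*'|\le\varrho$, and across that of $\Omega(S_2)$ otherwise. By compactness, there is $s_0\in(0,\tau)$ with $2C_1\sqrt{s_0}\le\varrho$ such that two things hold for $s\le s_0$. First, $|\mu_s|\ge c$ on the nonreal arcs of the new contours, which have bounded length. Second, the only poles crossed are those with $|x'-x_*'|\le\varrho$ and $|w|\le C_1\sqrt s$.

On the new contours $S\ge S_2$. They contribute $O(\lambda^4e^{-\lambda S_2})$, by \eqref{eq:packet} on the arcs and by \eqref{eq:decay} and Fact~\ref{fact:jensen} on the real parts. The times $s\ge s_0$ contribute $O(e^{-\lambda\Gamma})$. Since $\mu_s\Delta^2\phi_s$ is entire, we conclude that
\begin{align}
J(\lambda)=\int_0^{s_0}\int_{|x'-x_*'|\le\varrho}\oint_{|w|=C_1\sqrt s+1/\lambda}\Psi_s\dd w\dd x'\dd s+O(\lambda^4e^{-\lambda S_2}). \label{eq:res}
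\end{align}

\subsection*{Step 4. Scaling limit}
Substitute $w=\omega/\lambda$, $s=\sigma/\lambda^2$ and $x'=x_*'+\xi/\sqrt\lambda$. By \eqref{eq:packet} and \eqref{eq:chi},
\[
e^{\lambda\Theta_*}\phi_s=\varsigma^{m/2}e^{-\varsigma[\lambda(\Theta-\Theta_*)+\chi\sigma]}\ \longrightarrow\ e^{i\zeta\omega-\chi\sigma-\xi\cdot B\xi/2}
\]
pointwise as $\lambda\to\infty$. By \eqref{eq:local}, with $P$ now evaluated at $(\omega,\beta_*\sigma)$,
\[
\lambda^{n-4}e^{\lambda\Theta_*}\Psi_s\ \longrightarrow\ -\frac{E_*\beta_*^2}2\,\frac{\zeta^2P'^2+i\zeta P'P''}P\,e^{i\zeta\omega-\chi\sigma-\xi\cdot B\xi/2}.
\]
On the circle $|\omega|=C_1\sqrt\sigma+1$, property (i) gives $\lambda(S-S_*)\ge c|\xi|^2-C|\omega|$. The left-hand side above is therefore bounded by $C(1+\sigma)^Ce^{-c\varsigma(|\xi|^2+\sigma)}$. For $\sigma\ge\lambda$, we have $\varsigma\sigma\ge\lambda/2$, so this range contributes $O(\lambda^Ce^{-c\lambda})$ to the rescaled integral. For $\sigma\le\lambda$, we have $\varsigma\ge1/2$, and dominated convergence applies.

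Define
\[
F(s):=\frac1{2\pi i}\oint e^{i\omega}\,\frac{P'^2+iP'P''}P(\omega,s)\dd\omega,
\]
where the circle encloses all the zeros of $P(\cdot,s)$. This function is entire, and $|F(s)|\le Ce^{C\sqrt{|s|}}$. Using $P(\omega/\zeta,\beta_*\sigma)=\zeta^{-n}P(\omega,\chi\sigma)$, we obtain from \eqref{eq:res}
\begin{align}
\lambda^{n-1+\frac{m-1}2}e^{\lambda\Theta_*}J(\lambda)\ \longrightarrow\ -\pi iE_*\beta_*^2\zeta^{3-n}\int_{\RR^{m-1}}e^{-\xi\cdot B\xi/2}\dd\xi\int_0^\infty e^{-\chi\sigma}F(\chi\sigma)\dd\sigma. \label{eq:limit}
\end{align}
The Gaussian integral is nonzero because $\re B$ is positive definite. Since $\re\chi>0$, we can rotate the ray in the last integral. It equals $c_n/\chi$, where $c_n:=\int_0^\infty e^{-s}F(s)\dd s$.

\subsection*{Step 5. The constant $c_n$ is nonzero}
Let $\He_n$ be the monic Hermite polynomial for the weight $e^{-x^2/2}$. Its zeros $x_1,\dots,x_n$ are real and simple, and $\He_n''(x_j)=x_j\He_n'(x_j)$. We have $P(\omega,q^2/2)=q^n\He_n(\omega/q)$. Taking residues and substituting $s=q^2/2$ gives
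\[
c_n=\sum_{j=1}^n\He_n'(x_j)\big[Y_n(x_j)+ix_jY_{n-1}(x_j)\big],\qquad Y_k(x):=\int_0^\infty q^ke^{-q^2/2+iqx}\dd q.
\]
Integration by parts gives $Y_1=ixY_0+1$ and $Y_{k+1}=ixY_k+kY_{k-1}$ for $k\ge1$. Together with $\He_{k+1}=x\He_k-k\He_{k-1}$, induction yields $\He_kY_{k+1}-i\He_{k+1}Y_k=i^kk!$. Since $\He_n'=n\He_{n-1}$, it follows that $\He_n'(x_j)Y_n(x_j)=i^{n-1}n!$. Using $Y_{n-1}'=iY_n$, we find
\[
\re\frac{c_n}{i^{n-1}n!}=\sum_{j=1}^n\Big(1+\re\frac{ix_jY_{n-1}(x_j)}{Y_n(x_j)}\Big)=n-\sum_{j=1}^n\frac{x_j\,(|Y_{n-1}|^2)'(x_j)}{2|Y_n(x_j)|^2}.
\]
In the double integral for $|Y_k|^2$, substitute $u=q-q'$ and $p=qq'$:
\begin{align}
|Y_k(x)|^2=\int_\RR e^{ixu}\int_0^\infty\frac{p^ke^{-p-u^2/2}}{\sqrt{u^2+4p}}\dd p\dd u. \label{eq:nich}
\end{align}
Because $(u^2+4p)^{-1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-t(u^2+4p)}\dd t$, the inner integral is a positive mixture of centered Gaussians in $u$. So is its Fourier transform. Thus $|Y_k|^2$ decreases in $|x|$, and $\re\big(c_n/(i^{n-1}n!)\big)\ge n$.

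The limit in \eqref{eq:limit} is therefore nonzero. Since $\re\Theta_*=S_*\le R-1$, we have $|J(\lambda)|\ge e^{-R\lambda}$ for all large $\lambda$. \qed

\end{document}
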